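# THE COMPLEXITY OF DISCOUNTED BANDIT PROBLEMS WITH ONE UNRELIABLE ARM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical discounted bandit problem can be solved in polynomial time. This paper adds to it a single arm that pays a known constant reward but is not always available. We first let the arm come and go according to three fixed probabilities. Leaving aside one edge of the parameter cube, we prove a dichotomy. Three one-parameter families are solvable in polynomial time, and every other choice makes the problem EXPTIME-complete, for every fixed discount factor. In particular, if the arm is available independently in each period with any fixed probability strictly between zero and one, then no polynomial-time algorithm finds an optimal action. This needs no unproved assumption, and it holds even when the other arms are Bayesian learning arms. We then give the full classification for an arm that breaks down and can be repaired. Finally, we show that approximating the optimal value is PSPACE-hard.

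## 1. Introduction

A multi-armed bandit problem has exponentially many states, and yet it is easy to solve. Gittins and Jones [5] proved that it suffices to compute an index for each arm separately and to play an arm whose index is largest. Their theorem requires that an arm stay as it is while it is not played.

Dayanik, Powell, and Yamazaki [3] studied arms that can become unavailable, either intermittently or until they are repaired. They derived Whittle indices for both models and proved that neither model has an optimal index policy. Their two counterexamples [3, Propositions 4.5 and 5.4] use very little of the models. In each, only one arm is ever unavailable, and that arm pays a known constant.

How much of the classical theory survives so small a change? Think of a clinical trial in which the experimental drugs are always in stock and only the standard treatment occasionally runs out. The failure of index policies leaves room for other efficient solutions. One might rank the experimental drugs by modified indices, for example, and use a threshold to decide when to prescribe the standard one. We ask whether any efficient solution exists.

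We consider a classical bandit, whose arms we call *reliable*, together with one *unreliable* arm with constant reward $z$. If the unreliable arm is available, then it is still available in the next period with probability $a$ if it is played, and with probability $b$ if it is not. The two models of [3] become the following.

**Problem 1.** *While the unreliable arm is unavailable, it cannot be played, and it returns in each period with probability $c$.*

**Problem 2.** *The unreliable arm returns only if it is repaired. An attempt to repair it takes the place of one play, costs $C>0$, and succeeds with probability $d$. The rewards from playing are nonnegative.*

We show that, provided $ac<1$, Problem 1 is solvable in polynomial time if $a=b=1$, or if $c=0$ and $b\in\{0,1\}$, and is EXPTIME-complete otherwise. Problem 2 is solvable in polynomial time if $b\in\{0,1\}$ and is EXPTIME-complete otherwise. In the hard cases, the optimal choice between two reliable arms in fixed states can be any exponential-time computable function of the states of other reliable arms.

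Both problems are restless bandit problems in the sense of Whittle [19]. The known lower bound for that class, as surveyed by Niño-Mora [13], is the PSPACE-hardness theorem of Papadimitriou and Tsitsiklis [14]. They obtained EXPTIME-completeness for networks of queues, but not for bandits. In their theorem, the passive dynamics of all the arms are part of the input, so it does not apply to Problems 1 and 2. We obtain the stronger lower bound when the restless part of the system is one bit with a fixed law.

Banks and Sundaram [1] ruled out optimal index policies under switching costs. Glazebrook et al. [6] developed indices for tasks that are lost while they wait, and Guha et al. [7] gave approximation algorithms for several classes of restless bandits. Closest in spirit to our work is the theorem of Fu et al. [4] that Pandora's problem becomes NP-hard when inspection is optional. Their reduction also hides data in products of probabilities and recovers them from a second-order term. We use the product form of the classical value function, due to Whittle [17], and an intermediate step involves multiplicative rewards of the kind studied by Nash [11]. The simulation of alternation by chance (see Littman [10]) and the addition of telescoping terms to rewards (see Ng et al. [12]) are standard devices.

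Section 2 describes the model, and Section 3 introduces an auxiliary game. Sections 4 and 5 classify Problems 1 and 2. Section 6 treats approximation, and Section 7 concludes. The proofs are in the appendix.

## 2. Model

One arm is played in each period, and rewards are discounted by $\gamma\in(0,1)$. The reliable arms, of which there is at least one, have disjoint finite state spaces. Playing a reliable arm in state $s$ yields $r(s)$ and moves it to $s'$ with probability $p(s,s')$. The other reliable arms do not move. The state of the system is $(x,y)$, where $x=(x_n)$ lists the states of the reliable arms, and $y\in\{0,1\}$ indicates whether the unreliable arm is available. We write $x^{n,s'}$ for $x$ with $x_n$ replaced by $s'$, and $V(x,y)$ for the optimal expected total discounted reward.

In Problem 1, put $\theta_0=c$ and $\theta_1=b$. The value of playing the reliable arm $n$ is

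$$Q_n(x,y)=r(x_n)+\gamma\sum_{s'}p(x_n,s')\big[\theta_yV(x^{n,s'},1)+(1-\theta_y)V(x^{n,s'},0)\big].\tag{1}$$

Subtracting a constant from all rewards does not affect the optimal actions, so we may take $z=0$. Playing the unreliable arm until it leaves is then worth $\kappa V(x,0)$, where
$$\kappa\triangleq\frac{\gamma(1-a)}{1-\gamma a}\in[0,\gamma].$$
The equation $v=\max\{m,\gamma(av+(1-a)u)\}$ has the unique solution $v=\max\{m,\kappa u\}$, and the same terms attain both maxima. The Bellman equations can therefore be written as

$$V(x,0)=\max_nQ_n(x,0),\qquad V(x,1)=\max\Big\{\kappa V(x,0),\ \max_nQ_n(x,1)\Big\}.\tag{2}$$

We assume the following throughout our treatment of Problem 1.

**Condition 2.1.** *We have $ac<1$.*

This excludes only an arm that never leaves while it is played and is never away for two consecutive periods.

**Definition 2.1.** *An instance has* learning arms *if all rewards from playing lie in $[0,1]$ and $\sum_{s'}p(s,s')r(s')=r(s)$ for every $s$.*

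This is the martingale property of Bayesian bandits, in which $s$ is a state of knowledge and $r(s)$ is a posterior mean.

Unless stated otherwise, $\gamma,a,b,c,d$ are fixed rational numbers. The input consists of the reliable arms, $z$, $C$, and a state $(x,y)$, with rational data written in binary.

**Definition 2.2.** VALUE *is the problem of deciding whether $V(x,y)$ is at least a given rational number.* PLAY *is the problem of deciding whether a given action is optimal at $(x,y)$.*

Both belong to EXPTIME, because the Bellman equations can be solved by a linear program of exponential size. By the time hierarchy theorem [8], an EXPTIME-complete problem has no polynomial-time algorithm.

**2.1. The classical problem.** The Gittins index of a state $s$ is the supremum of $\mathbb E_s\sum_{t<\tau}\gamma^tr(X(t))\big/\mathbb E_s\sum_{t<\tau}\gamma^t$ over stopping times $1\le\tau\le\infty$. It can be computed in polynomial time from the restart problem of Katehakis and Veinott [9]. If all arms are reliable, then every policy that always plays an arm of largest index is optimal [5], and Whittle's formula [17] gives

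$$(1-\gamma)V(x)=\lambda_0+\int_{\lambda_0}^\infty\Big(1-\prod_n\mathbb E\,\gamma^{\tau_n(\lambda)}\Big)d\lambda.\tag{3}$$

Here $\lambda_0$ is the smallest index of any state, and $\tau_n(\lambda)\ge0$ is the number of plays of arm $n$ until its index is at most $\lambda$. The integrand is a step function, and its values are found by solving linear systems for single arms. Hence the classical value is computable in polynomial time.

## 3. Relay games

Our lower bounds come from a one-player game. Its components, like reliable arms, can only be advanced or left alone.

**Definition 3.1.** *A* relay game *consists of $N\ge2$ finite Markov chains with disjoint state spaces and transition probabilities $P(s,s')\in\{0,\frac12,1\}$. Every state $s$ has a* signal *$\sigma(s)$ and a* password *$\omega(s)$, which are nonnegative integers written in unary. A move advances one chain by one step. In configuration $x=(x_1,\dots,x_N)$, advancing chain $n$ is* legal *if*
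$$\omega(x_n)=\sigma(x_1)+\dots+\sigma(x_N).$$

**Definition 3.2.** *A configuration is* safe *if some policy starting from it makes legal moves forever with probability one. A move is* safe *if it is legal and all of its possible results are safe.*

**Proposition 3.1.** (i) *Let $L\in\mathrm{EXPTIME}$. From a binary word $\xi$, one can construct in polynomial time a relay game and a configuration at which exactly chains 1 and 2 may legally move. Both moves are deterministic. The first is safe if and only if $\xi\in L$, and the second is safe if and only if $\xi\notin L$. The game depends only on the length of $\xi$. The configuration depends on the letters of $\xi$ only through one further chain for each letter.*

(ii) *Let $L\in\mathrm{PSPACE}$. From $\xi$, one can construct in polynomial time a relay game, a configuration $x$, and a polynomially bounded integer $T$ with the following property. If $\xi\in L$, then $x$ is safe. Otherwise, every policy makes an illegal move among its first $T$ moves with probability at least $1/2$.*

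## 4. The complexity of Problem 1

**4.1. The tractable cases.** The following condition turns out to characterize tractability.

**Condition 4.1.** *Either $a=b=1$, or $c=0$ and $b\in\{0,1\}$.*

If $c=0$ and $b=1$, then the unreliable arm is a classical arm. If $c=b=0$, then it is lost as soon as another arm is played. If $a=b=1$, then it may arrive late, but it stays forever once it has arrived.

Further copies of such an arm would be useless, so the last case can be viewed as an arm-acquiring bandit (Whittle [18]). It has an explicit solution. Take $z=0$, and define
$$U(s)=\sup_{0\le\tau\le\infty}\mathbb E_s\sum_{t<\tau}\gamma^tr(X(t)),\qquad r^{(1)}=U-\gamma pU,\qquad r^{(2)}=r-r^{(1)}.$$
Let $V^{(1)}$ be the classical value with rewards $r^{(1)}$, discount factor $\gamma$, and an additional arm paying zero. Let $V^{(2)}$ be the classical value with rewards $r^{(2)}$, discount factor $\gamma(1-c)$, and no additional arm.

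**Proposition 4.1.** *Under Condition 4.1,* VALUE *and* PLAY *are solvable in polynomial time. If $a=b=1$, then*
$$V(x,0)=V^{(1)}(x)+V^{(2)}(x).\tag{4}$$

**4.2. Embedding a relay game.** In all other cases, the bandit problem can reproduce any relay game exactly.

**Proposition 4.2.** *Suppose that Condition 4.1 fails. There are $y^*\in\{0,1\}$ and $\beta\in(0,1)$ with the following property. From any relay game, one can construct in polynomial time an instance with learning arms, in which arm $n$ contains the states of chain $n$, such that*
$$V(x,y^*)=v(x)-K(x)\tag{5}$$
*for every configuration $x$ of the game. The function $v$ is computable in polynomial time. The function $K$ is the minimal expected $\beta$-discounted cost in the game, for costs that vanish on legal moves and are at least $2^{-\mathrm{poly}}$ on illegal moves. The optimal actions at $(x,y^*)$ are exactly the cost-minimizing moves.*

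Here "poly" denotes a polynomial in the size of the game. Note that $K(x)=0$ if and only if $x$ is safe, and that the cost-minimizing moves at a safe configuration are the safe moves.

The idea of the construction is as follows. We make the reliable arms tie with one another. As in (3), the value is then affine in a product of weights, one for each arm, and we store the signals in the logarithms of the weights. A play may reveal that the arm is useless, and we arrange that the best use of the unreliable arm changes after the first such event. This gives each play an extra reward, which is affine in the product $G$ of the other arms' weights. Both of its coefficients can be tuned separately for each state. A telescoping quadratic term then turns the extra reward into a penalty proportional to $(G-G_s)^2$, where $G_s$ encodes the password of state $s$.

**4.3. The dichotomy.** Our main result follows from Propositions 3.1, 4.1, and 4.2.

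**Proposition 4.3.** *Fix rational $\gamma\in(0,1)$ and $a,b,c\in[0,1]$ with $ac<1$. If Condition 4.1 holds, then* VALUE *and* PLAY *for Problem 1 are solvable in polynomial time. Otherwise, both are* EXPTIME*-complete, even for learning arms.*

**Corollary 4.1.** *Suppose that the unreliable arm is available independently in each period with a fixed rational probability $\theta\in(0,1)$. Then no polynomial-time algorithm computes an optimal action, whatever the fixed discount factor.*

Proposition 4.3 also covers a single impatient task of the kind in [6], for which $a=1$, $c=0$, and $0<b<1$. It covers an arm that only needs time to recover after use, for which $a<1$, $b=1$, and $c>0$.

**Corollary 4.2.** *Suppose that Condition 4.1 fails, and let $L\in\mathrm{EXPTIME}$. For every $m$, there is an instance of size polynomial in $m$ in which $m$ reliable arms each have two marked states, with the following property. When these arms spell $\xi\in\{0,1\}^m$ and the rest of the system is in a certain fixed state, the unique optimal action is to play arm 1 if $\xi\in L$, and arm 2 otherwise.*

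Thus, even with unlimited precomputation for each instance, optimal policies cannot in general be represented by circuits of polynomial size, unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$.

## 5. The complexity of Problem 2

For a repairable arm, only the probability of breaking down while passive matters.

**Proposition 5.1.** *Fix rational $\gamma\in(0,1)$ and $a,b,d\in[0,1]$. If $b\in\{0,1\}$, then* VALUE *and* PLAY *for Problem 2 are solvable in polynomial time. If $0<b<1$, then both are* EXPTIME*-complete, even for learning arms.*

## 6. Approximating the optimal value

The differences in value that decide the EXPTIME-complete problems can be doubly exponentially small. The next proposition shows that intractability does not depend on such precision.

**Proposition 6.1.** *Consider instances with learning arms.*

(i) *In each hard case of Propositions 4.3 and 5.1, computing $V(x,y)$ to within $2^{-k}$, with $k$ given in unary, is* PSPACE*-hard and can be done in polynomial space.*

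(ii) *In Problem 1, fix $a<1$, $c>0$, and any $b$, and let $\gamma$ be part of the input. Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm computes $V(x,y)$ to within $\delta$ in time polynomial in the input size, $1/(1-\gamma)$, and $1/\delta$.*

Part (ii) includes independent availability, for which $a=b=c=\theta\in(0,1)$.

## 7. Conclusion

We have studied the class of problems from which the counterexamples of [3] are drawn. One unreliable arm with a known reward takes the bandit problem from polynomial time to EXPTIME-completeness, except in a few cases that reduce to classical bandits. The Whittle index in Problem 1 does not register this difference, since it equals $z$ for the available unreliable arm whatever $a$, $b$, and $c$ are.

We have not classified the edge $a=c=1$, $b<1$ of Problem 1. Moreover, our learning arms are designed for the reduction, and the results do not determine the complexity for Bernoulli arms with beta priors.

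## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

We pass through a simple kind of program. A *program* has finitely many bits, nodes, and instructions. Each instruction has a source node, a test $(j,u)$ with $u\in\{0,1\}$, and two target nodes, which may coincide. At node $\ell$, the player selects an instruction with source $\ell$. She loses if there is none, or if bit $j$ differs from $u$. Otherwise, bit $j$ is flipped, and a fair coin selects one of the targets as the next node.

A program can read a bit by offering both tests and flipping the bit back afterwards. It can write a bit by reading it and flipping it if necessary. It can offer a free choice, or toss a coin, while flipping a spare bit twice.

Consequently, a polynomial-space Turing machine with choice states and coin-tossing states is simulated by a program of polynomial size, using a bounded number of instructions per step. The nodes record the control state and the head position, and blocks of bits record the tape symbols. We give the two input letters codes that differ in one bit. Acceptance leads to an endless loop on a spare bit, and rejection leads to a node without instructions. The program depends only on the length of the input.

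Next we convert a program into a relay game. Assign distinct positive multiples of four, $\langle\ell\rangle$ and $\langle j,u\rangle$, to the nodes and tests, using the smallest such numbers. There is one chain for each bit $j$, and one for each instruction $\alpha$. If $\alpha$ has source $\ell$ and test $(j,u)$, the states are as follows.

| State | Signal | Password | Next state |
|---|---|---|---|
| $\alpha_0$ | $0$ | $\langle\ell\rangle$ | $\alpha_1$ |
| $\alpha_1$ | $1$ | $1$ | $\alpha_2$ |
| $\alpha_2$ | $\langle j,u\rangle$ | $\langle j,u\rangle+2$ | $\alpha_3$ |
| $\alpha_3$ | $1$ | $1$ | $\alpha[\ell']$, for a random target $\ell'$ |
| $\alpha[\ell']$ | $\langle\ell'\rangle$ | $\langle\ell'\rangle+1$ | $\alpha_0$ |
| $j_u$ | $0$ | $\langle j,u\rangle$ | $j_u^*$ |
| $j_u^*$ | $2$ | $3$ | $j_{1-u}$ |

When the program is at node $\ell$, the instruction $\alpha'$ executed last is in state $\alpha'[\ell]$. Every other instruction $\alpha$ is in state $\alpha_0$, and every bit $j$ with value $u$ is in state $j_u$. Initially, $\alpha'$ is a dummy instruction with an unreachable source.

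The total signal is then $\langle\ell\rangle$, and the legal moves are those of the instructions $\alpha\ne\alpha'$ with source $\ell$. Excluding $\alpha'$ is harmless, because it has just flipped the bit that it tests. Once $\alpha$ has moved, there is at most one legal move at each of the next six steps, and the total signal evolves as
$$\langle\ell\rangle\xrightarrow{\alpha}\langle\ell\rangle+1\xrightarrow{\alpha'}1\xrightarrow{\alpha}\langle j,u\rangle\xrightarrow{j}\langle j,u\rangle+2\xrightarrow{\alpha}3\xrightarrow{j}1\xrightarrow{\alpha}\langle\ell'\rangle.$$
If bit $j$ differs from $u$, then no legal move exists at the fourth step. Otherwise, the seven moves execute $\alpha$. Legal play therefore simulates the program.

For (i), we use the theorem that EXPTIME equals alternating polynomial space [2]. Take alternating machines for $L$ and for its complement, with binary branching, clocked so that all computation paths halt. Replace universal branching by coin tosses. The player can avoid losing with probability one exactly when the alternating machine accepts. Add a start node with two instructions, which flip a new bit and lead to the two programs. Their chains are chains 1 and 2.

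For (ii), we use the theorem that every language in PSPACE has a public-coin interactive proof with perfect completeness [15, 16]. That is, there is a polynomial-time machine with choice and coin-tossing states whose maximal acceptance probability is one if $\xi\in L$, and at most $1/2$ otherwise. Choose a polynomially bounded $T$ so large that $T$ legal moves are possible only by reaching the accepting loop. ∎

### A.2. Proof of Proposition 4.1

It suffices to compute $V$, because (1) and (2) then identify the optimal actions.

If $c=0$ and $b=1$, treat the unreliable arm as a classical two-state arm. Its unavailable state is absorbing and is given a reward below all other rewards, so it is never played. If $c=b=0$, then $V(\cdot,0)$ is a classical value, and $V(x,1)=\max\{\kappa V(x,0),V(x,0)\}$.

Suppose that $a=b=1$. Then $V(\cdot,1)$ is a classical value, and it remains to prove (4). Since $U=\max\{0,r+\gamma pU\}$, the function $U$ is computable by linear programming. Moreover, $r^{(2)}\le0$, with equality wherever $U>0$.

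Under any policy, the expected discounted total of $r^{(1)}$ is at most $V^{(1)}(x)$. The total of $r^{(2)}$ is at most the part of it collected before the unreliable arm arrives. That arm is still absent at time $t$ with probability $(1-c)^t$, independently of the reliable arms' transitions. The expectation of this part is therefore at most $V^{(2)}(x)$.

Consider the following policy. If $U(x_n)>0$ for some $n$, play an arm with the largest index in the first classical problem. Otherwise, play the unreliable arm if it is available, and an arm with the largest index in the second classical problem if it is not. Because
$$\mathbb E_s\sum_{t<\tau}\gamma^tr^{(1)}(X(t))=U(s)-\mathbb E_s\big[\gamma^\tau U(X(\tau))\big],$$
the first index is positive where $U>0$ and zero where $U=0$. The second index is never positive, and it is zero where $U>0$. Hence the policy is a Gittins policy for the first problem at all times, and for the second problem until the arrival. After the arrival, it collects no negative $r^{(2)}$. It therefore attains both bounds. ∎

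### A.3. Proof of Proposition 4.2

We first work with *reduced instances*. In a reduced instance, each of the arms $1,\dots,N$ has live states and one dead state, in which it cannot be played. A play in the live state $s$ pays $w(s)$. The arm then moves to the live state $s'$ with probability $p(s,s')$, or dies with probability $q(s)$. With the remaining probability $\chi(s)$, the whole problem ends without further reward.

There is also a reliable *fallback* arm with constant reward $w_F$, and the unreliable arm pays zero. Equations (1) and (2) hold with $w$ in place of $r$, the sum in (1) including the dead state.

**Lemma A.1.** *Suppose that $\Gamma\ge1/(1-\gamma)$, that $|w_F|\le\Gamma$, and that every live state $s$ satisfies*
$$|w(s)|\le\Gamma,\qquad q(s)\ge1/\Gamma,\qquad\chi(s)-\gamma\sum_{s'\text{ live}}p(s,s')\chi(s')\ge1/\Gamma.$$
*Then one can construct in polynomial time an instance of Problem 1 with learning arms such that, whenever all arms are live, the optimal actions are those of the reduced instance, and the value is $V/(8\Gamma^4)$ plus a known constant.*

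*Proof.* Give each arm an absorbing state with reward $R=3\Gamma^2$, entered from $s$ with probability $\chi(s)$. Replace the dead state by absorbing states $\dagger_s$, where $\dagger_s$ is entered from $s$ with probability $q(s)$. Set $r(s)=w(s)-\gamma\chi(s)R/(1-\gamma)$, and define $r(\dagger_s)$ by the martingale property. With sums over live states, this gives
$$q(s)r(\dagger_s)=w(s)-\sum p(s,s')w(s')-\frac{R}{1-\gamma}\Big(\chi(s)-\gamma\sum p(s,s')\chi(s')\Big)\le-\Gamma.$$
Thus $r(\dagger_s)\le w_F$, and a dead arm is never better than the fallback arm. Since $R$ is the largest reward, the value is $R/(1-\gamma)$ once it has been found. Before that time, the Bellman equations are those of the reduced instance. All rewards lie in $[-5\Gamma^4,3\Gamma^4]$, and we map this interval affinely onto $[0,1]$. □

**The constants.** Define
$$\rho_y=\gamma(1-\theta_y+\theta_y\kappa),\qquad\rho=\rho_0,\qquad\nu=\gamma(1-b+c\kappa).$$
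A direct calculation gives
$$\rho_1-\kappa\rho=(1-\kappa)\nu.\tag{6}$$
Since Condition 4.1 fails, one of the following two cases holds.

- **Case R** (a returning arm): $c>0$ and $(a,b)\ne(1,1)$.
- **Case P** (a perishable arm): $c=0$ and $0<b<1$.

In both cases $\nu>0$, and Condition 2.1 gives $\rho>0$. In Case P we have $\rho=\gamma$.

For a rational $\mu\in(0,\frac12]$, put $\pi=1-\mu$, $q=\mu(1-\mu)$, and $h=\rho q/(1-\rho\pi)$. Then $0<h\le\rho\le\gamma$, and
$$\rho(\pi h+q)=h.\tag{7}$$
In Case R any $\mu$ will do. In Case P we fix $\mu$ so small that $4h<\gamma(1-b)$. The remaining constants are as follows.

| | $A$ | $I_1,\ I_2$ | $y^*$ | $\beta$ |
|---|---|---|---|---|
| Case R | $0$ | $I_i=\frac12\nu h^{N-2}\big(h+\frac i3(1-h)\big)$ | $0$ | $\rho\pi$ |
| Case P | $h^N$ | $I_1=2/(1-\gamma),\ I_2=A$ | $1$ | $\gamma b\pi$ |

Let $\Lambda$ be the least integer that is at least the size of the game, $h^{-N}$, $1/(1-\gamma)$, $1/\mu$, and $1/\nu$. Exponents written $O(1)$ may depend on $a,b,c$, and in Case P also on $\gamma$ and $\mu$, but never on the game. For fixed $\gamma$ and $\mu$, we have $\Lambda\le2^{\mathrm{poly}}$.

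**The base instance.** The live states of arm $n$ are the states of chain $n$, which we call *normal*, and two *bonus* states $t_1,t_2$. The dynamics and rewards are as follows.

- A normal state $s$ pays $A(1-\rho(\pi+q))$. It moves to $s'$ with probability $\pi P(s,s')$, dies with probability $q$, and ends the problem with probability $\mu^2$.
- The state $t_i$ pays $I_i+A(1-\rho/2)$. It dies or ends the problem, with probability $1/2$ each.
- The fallback arm pays $w_F=(1-\rho)(A-1)$.

A configuration has type $[k]$ if $k$ arms are normal and the rest are dead. It has type $[k,i]$ if $k\le N-1$ arms are normal, one is in $t_i$, and the rest are dead. In the base instance, no action leads out of these types, and the value depends only on the type and on $y$.

At these configurations, we call an action *allowed* if it obeys the following rule.

1. If $y=1$, play the unreliable arm, except at types $[N-1,i]$ in Case R, and at types $[N]$ and $[k,1]$ in Case P.
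2. Otherwise, play the arm in a bonus state if there is one. Failing that, play any normal arm, and failing that, play the fallback arm.

**Lemma A.2.** *In the base instance, at all of these types, the allowed actions attain the maximum in (2). Every other action falls short by at least $\Lambda^{-O(1)}$.*

*Proof.* The equations (2) have a unique solution, since they define a contraction. We exhibit this solution. In both cases it has
$$V([k],0)=A-h^k,\qquad V([k,i],0)=I_i+A-\rho h^k/2.\tag{8}$$

*Case R.* Put
$$V([k],1)=-\kappa h^k,\qquad V([k,i],1)=\kappa V([k,i],0)+(1-\kappa)(I_i-\nu h^k/2)^+.$$

At type $[k]$, by (7), a normal arm has value $-(\rho_y/\rho)h^k$. The fallback arm has value $-(1-\rho)-\rho_yh^k$. For $y=0$, the former equals $-h^k$, and the latter is smaller than $-h^k$ by $(1-\rho)(1-h^k)$. For $y=1$, by (6), both are smaller than $-\kappa h^k$ by at least $(1-\kappa)\nu h^k$.

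At type $[k,i]$, the bonus arm has value $I_i-\rho_yh^k/2$. For $y=1$, by (6), this exceeds $\kappa V([k,i],0)$ by $(1-\kappa)(I_i-\nu h^k/2)$. The difference is positive for $k=N-1$ and negative for $k\le N-2$. Its absolute value is at least $(1-\kappa)\nu h^{N-2}(1-h)/6$. Furthermore, $V([k,i],1)\le I_i-\kappa\rho h^k/2$, so
$$\gamma\big[\theta_yV([k,i],1)+(1-\theta_y)V([k,i],0)\big]\le\gamma I_i-\rho_y\rho h^k/2.$$
Using (7) for a normal arm, and $w_F=-(1-\rho)$ for the fallback arm, we see that each has value at most $\gamma I_i-\rho_yh^k/2$. This is below the value of the bonus arm by $(1-\gamma)I_i$.

*Case P.* The state $y=0$ is absorbing, and (7) shows that the allowed actions there attain (8). At type $[k]$, the fallback arm falls short by $(1-\gamma)(1-h^k)$. At type $[k,i]$, a normal arm falls short by $(1-\gamma(\pi+q))I_i$, and the fallback arm by $(1-\gamma)(I_i+1-\gamma h^k/2)$. Both amounts are at least $(1-\gamma)I_i$.

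For $y=1$, write $V(\cdot,1)=V(\cdot,0)+(1-\kappa)D$. Then (2) says that $D(x)$ is the largest *score* of an action. The unreliable arm scores $-V(x,0)$. The reliable arm $n$ scores
$$\frac{Q_n(x,0)-V(x,0)}{1-\kappa}+\gamma b\sum_{s'}p(x_n,s')D(x^{n,s'}),$$
where the first term is nonpositive and the sum includes the dead state. For $k\le N-1$, put
$$D[k]=h^k-A,\qquad D[k,1]=\tfrac12\gamma bD[k],\qquad D[k,2]=\tfrac12\gamma h^k-2A,$$
and put $D[N]=\gamma bqD[N-1]/(1-\gamma b\pi)$. The allowed actions attain these scores. Since $A\le h^{k+1}$ and $4h<\gamma(1-b)$, we have
$$D[k]>bh^k,\qquad D[k,2]>\tfrac12b\gamma h^k\qquad(k\le N-1).$$
In particular, $0<D<1$ at every type. The other actions score less:

- The fallback arm always scores at most $\gamma bD$.
- At $[k]$ with $k\le N-1$, a normal arm scores at most $bh^k$, by (7).
- At $[N]$, the unreliable arm scores $0$.
- At $[k,2]$, the bonus arm and the normal arms score at most $\frac12b\gamma h^k$.
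- At $[k,1]$, the unreliable arm has a negative score, and a normal arm scores at most $-(1-\gamma)I_1+1=-1$.

Every margin in Case P is at least a positive constant times $h^N$. In both cases, all margins are therefore at least $\Lambda^{-O(1)}$. □

**The perturbed instance.** Let $\eta=\Lambda^{-k_1}$ and $\varepsilon=\Lambda^{-k_2}$, where the integer constants $k_1<k_2$ are chosen below. For a normal state $s$, define
$$h_s=h(1+\varepsilon)^{\sigma(s)},\qquad G_s=h^{N-1}(1+\varepsilon)^{\omega(s)-\sigma(s)},$$
$$\hat q(s)=\frac{h_s}{\rho}-\pi\sum_{s'}P(s,s')h_{s'},\qquad m(s)=h_s^2-\beta\sum_{s'}P(s,s')h_{s'}^2.$$
For any configuration $x$, let $H(x)$ be the product of $h_{x_n}$ over the normal arms.

Define three affine functions of a real variable $G$. In Case R, let
$$\psi_0=0,\qquad\psi_i(G)=\gamma c(1-\kappa)(I_i-\nu G/2),\quad i=1,2.$$
In Case P, let
$$\psi_0(G)=\gamma b(1-\kappa)(G-A),\qquad\psi_1=-\tfrac12\gamma(1-b)\psi_0,\qquad\psi_2=-\gamma b(1-\kappa)(2-\gamma/2)A.$$
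In both cases, $\psi_1$ and $\psi_2$ form a basis of the affine functions. Their coefficients, and the reciprocal of their determinant, are at most $\Lambda^{O(1)}$ in absolute value.

Let $F(u)=f_0+f_1u+\varepsilon u^2$, where $f_0$ and $f_1$ are determined by the identity
$$(1-\beta)(f_0+f_1hG)=q\psi_0(G)+\eta\psi_1(G)+\eta\psi_2(G).\tag{9}$$
Define numbers $e_1(s)$ and $e_2(s)$ by the following identity in $G$:
$$\hat q(s)\psi_0(G)+\sum_{i=1}^2e_i(s)\psi_i(G)=F(h_sG)-\beta\sum_{s'}P(s,s')F(h_{s'}G)-\varepsilon m(s)(G-G_s)^2.\tag{10}$$
The quadratic terms on the right cancel, so (10) has a unique solution.

If $\varepsilon$ were zero, then (7) and (9) would give $\hat q(s)=q$ and $e_i(s)=\eta$. Since $|h_s-h|\le2\varepsilon\Lambda$, the three quantities
$$|\hat q(s)-q|,\qquad|e_i(s)-\eta|,\qquad|m(s)-(1-\beta)h^2|$$
are at most $\varepsilon\Lambda^{O(1)}$, with an exponent independent of $k_1$ and $k_2$. Given $k_1$, we choose $k_2$ so large that
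$$|\hat q(s)-q|<\eta,\qquad0<e_i(s)<2\eta,\qquad m(s)\ge(1-\beta)h^2/2.$$

The perturbed instance differs from the base instance only at normal states. Such a state $s$ still moves to $s'$ with probability $\pi P(s,s')$. It now also moves to $t_i$ with probability $e_i(s)$. Its probability of dying and its reward are
$$q(s)=\hat q(s)-\frac\rho2\sum_ie_i(s),\qquad w(s)=A-\rho\Big[(\pi+q(s))A+\sum_ie_i(s)(I_i+A)\Big].$$
These definitions give, for every $G$,
$$w(s)+\rho\Big[\pi\sum_{s'}P(s,s')(A-h_{s'}G)+q(s)(A-G)+\sum_ie_i(s)\big(I_i+A-\tfrac12\rho G\big)\Big]=A-h_sG.\tag{11}$$

The rewards and transition laws of the two instances differ by at most $\eta\Lambda^{O(1)}$. Their Bellman operators are $\gamma$-contractions on the same space, and the base values are bounded by $\Lambda^{O(1)}$. Hence all of their action values differ by at most $\eta\Lambda^{O(1)}$.

We choose $k_1$ so large that three requirements hold. The perturbed probabilities are valid. The last difference is less than half of the margin in Lemma A.2. Finally, Lemma A.1 applies with $\Gamma=\Lambda^{O(1)}$. The third requirement can be met because, in the base instance, $\chi-\gamma p\chi$ equals $1/2$ at bonus states and equals $\mu^2(1-\gamma\pi)\ge\mu^3$ at normal states.

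**Lemma A.3.** *In the perturbed instance, let $x$ have type $[N]$, and put $g(x)=V(x,y^*)-A+H(x)$. Then*
$$g(x)=\max_{1\le n\le N}\Big\{\hat q(x_n)\psi_0(G)+\sum_ie_i(x_n)\psi_i(G)+\beta\sum_{s'}P(x_n,s')g(x^{n,s'})\Big\},\tag{12}$$
*where $G=H(x)/h_{x_n}$ in the $n$th term. The maximizers are exactly the optimal actions at $(x,y^*)$.*

*Proof.* By the choice of $k_1$, only allowed actions can be optimal at types $[k]$ and $[k,i]$. Allowed actions do not lead out of these types, because no normal arm is played while a bonus state is present. On these types, $V$ is therefore the unique solution of (2) restricted to allowed actions.

We use the identity
$$\gamma[cV(x,1)+(1-c)V(x,0)]=\rho V(x,0)+\gamma c\,[V(x,1)-\kappa V(x,0)].\tag{13}$$
Its last term vanishes in Case P. In Case R, it vanishes except at types $[N-1,i]$, which allowed actions enter only from type $[N]$. Substitution, using (11), now verifies that
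$$V(x,0)=\begin{cases}A-H(x)&\text{at types }[k],\ k\le N-1,\\ I_i+A-\rho H(x)/2&\text{at types }[k,i].\end{cases}$$
In Case P, the first line also holds at type $[N]$.

In Case R, at type $[N-1,i]$, we have $V(x,1)=I_i-\rho_1H(x)/2$. By (6), the last term of (13) there is $\psi_i(H(x))$. For $x$ of type $[N]$, equations (11) and (13) then show that $Q_n(x,0)-A+H(x)$ is the $n$th term of (12).

In Case P, define $D$ as in the proof of Lemma A.2. The allowed actions give
$$D=H-A\ \text{ at }[N-1],\qquad D=\tfrac12\gamma b(H-A)\ \text{ at }[N-1,1],\qquad D=\tfrac12\gamma H-2A\ \text{ at }[N-1,2].$$
At type $[N]$, we have $g=(1-\kappa)D$. Hence, for $x$ of type $[N]$ and $s=x_n$, the quantity $Q_n(x,1)-A+H(x)$ equals
$$\gamma b(1-\kappa)\Big[q(s)(G-A)+\tfrac12\gamma b\,e_1(s)(G-A)+e_2(s)\big(\tfrac12\gamma G-2A\big)\Big]+\beta\sum_{s'}P(s,s')g(x^{n,s'}).$$
Substituting $q(s)=\hat q(s)-\frac12\gamma(e_1(s)+e_2(s))$ gives the $n$th term of (12). □

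**Completion of the proof.** Put $K_0(x)=F(H(x))-g(x)$. Inserting (10) into (12) gives
$$K_0(x)=\min_n\Big\{\varepsilon m(x_n)\Big(\frac{H(x)}{h_{x_n}}-G_{x_n}\Big)^2+\beta\sum_{s'}P(x_n,s')K_0(x^{n,s'})\Big\},$$
with the same optimizers. This is the Bellman equation of a discounted cost problem on the relay game. We have
$$\frac{H(x)}{h_{x_n}}=h^{N-1}(1+\varepsilon)^{\sigma(x_1)+\dots+\sigma(x_N)-\sigma(x_n)}.$$
This equals $G_{x_n}$ if the move is legal, and otherwise differs from it by at least $\varepsilon h^{N-1}/2$. Thus legal moves cost nothing, and illegal moves cost at least $\Lambda^{-O(1)}$. Finally,
$$V(x,y^*)=A-H(x)+F(H(x))-K_0(x).$$

Applying Lemma A.1 gives (5), with $K=K_0/(8\Gamma^4)$. Illegal moves still cost at least $\Lambda^{-O(1)}$. Since signals and passwords are written in unary, every number in the construction is a rational computable in polynomial time. ∎

### A.4. Proofs of Proposition 4.3 and its corollaries

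The upper bounds were established in Section 2 and Proposition 4.1. For the lower bounds, let $L\in\mathrm{EXPTIME}$, and apply Proposition 4.2 to the game and configuration $x$ of Proposition 3.1(i).

Exactly one move at $x$ is safe. Hence the unique optimal action at $(x,y^*)$ is arm 1 if $\xi\in L$, and arm 2 otherwise. This proves the hardness of PLAY and Corollary 4.2. It also shows that finding any optimal action decides $L$, so Corollary 4.1 follows on taking $a=b=c=\theta$.

Let $x'$ be the result of advancing chain 1 at $x$. Then $V(x',y^*)\ge v(x')$ if and only if $x'$ is safe, which holds if and only if $\xi\in L$. This proves the hardness of VALUE. ∎

### A.5. Proof of Proposition 5.1

If $b=1$, then the unreliable arm changes state only when it is played or repaired, so the problem is classical.

Suppose that $b=0$. After any play of a reliable arm, the unreliable arm is broken. The best value of such a play is therefore
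$$M(x)=\max_n\Big\{r(x_n)+\gamma\sum_{s'}p(x_n,s')V(x^{n,s'},0)\Big\}$$
for both values of $y$. Let $u$ be the value, starting from $y=0$, of playing or repairing the unreliable arm forever. Clearly, $V(x,0)\ge\max\{M(x),u\}$.

If a repair is optimal at $(x,0)$, then
$$V(x,0)=-C+\gamma\big[dV(x,1)+(1-d)V(x,0)\big].$$
Since $V\ge0$ and $C>0$, this forces $V(x,1)>V(x,0)\ge M(x)$. The unreliable arm is then optimal at $(x,1)$ as well, and so $V(x,0)=u$. It follows that $V(x,0)=\max\{M(x),u\}$ for every $x$. This is the equation of a classical bandit with an additional arm paying $(1-\gamma)u$. The remaining values are
$$V(x,1)=\max\Big\{M(x),\ \frac{z+\gamma(1-a)V(x,0)}{1-\gamma a}\Big\}.$$

If $0<b<1$, use the instances of Proposition 4.2 with $c=0$, and set $C=1/(1-\gamma)$. Their rewards lie in $[0,1]$, so a repair has negative value and is never optimal. The values and optimal actions are those of Problem 1, and the argument of A.4 applies. ∎

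### A.6. Proof of Proposition 6.1

Let $L\in\mathrm{PSPACE}$, and apply the construction of A.3 to the game of Proposition 3.1(ii). If $\xi\in L$, then $V(x,y^*)=v(x)$. Otherwise,
$$V(x,y^*)\le v(x)-\tfrac12\beta^T\Lambda^{-O(1)}.\tag{14}$$

For fixed parameters, the gap in (14) is at least $2^{-\mathrm{poly}}$. This proves the hardness in (i), which carries over to Problem 2 as in A.5. Conversely, truncating the horizon after $O(k+1)$ periods changes the value by at most $2^{-k}$. The truncated value can be computed by depth-first recursion in polynomial space.

For (ii), Case R applies. Take $\mu=1/(N+T)$ and $\gamma=1-\mu^2$. Then
$$\tfrac34(1-a)\le\kappa,\qquad1-\kappa\le\frac{\mu^2}{1-a}.$$
Hence $\rho=1-O(\mu^2)$, and both $\rho\ge\gamma\kappa$ and $\nu\ge\gamma c\kappa$ are bounded away from zero. It follows that
$$\frac1h=\frac{1+(1-\rho)/(\rho\mu)}{1-\mu}=1+O(\mu),\qquad\frac1\beta=\frac1{\rho(1-\mu)}=1+O(\mu).$$
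Thus $h^{-N}$ and $\beta^{-T}$ are bounded. Both $\Lambda$ and $1/(1-\gamma)$ are then polynomial in the length of $\xi$, and the gap in (14) is at least an inverse polynomial. An algorithm as in (ii) would therefore decide $L$ in polynomial time. ∎
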